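\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\atanh}{atanh}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the symmetric Petz-Rényi uncertainty relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salazar's uncertainty relation bounds the symmetric Petz-Rényi relative entropy of two quantum states from below, using only the means and variances of an observable. We prove it for arbitrary finite-dimensional density matrices and every order $\alpha>0$ in two elementary steps. The Cauchy-Schwarz inequality bounds Holevo's fidelity in terms of the observable, and Jensen's inequality bounds the relative entropy in terms of that fidelity. The argument closes a gap at $\alpha>1$ in the arXiv version of the original proof. It also shows that the relation of order $1/2$ implies all the others.
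\end{abstract}
\maketitle

{\bf \emph{Introduction -}} Let $\rho$ and $\sigma$ be density matrices on a finite-dimensional Hilbert space. Holevo's fidelity \cite{Holevo},
\begin{equation}
F_H:=A^2,\qquad A:=\tr(\sqrt\rho\sqrt\sigma)\in[0,1],
\end{equation}
controls their trace distance $T:=\frac12\tr|\rho-\sigma|$ through $T\le\sqrt{1-F_H}$. Its negative logarithm is the value at $\alpha=1/2$ of the symmetrized Petz-Rényi relative entropy \cite{Petz},
\begin{equation}
\label{defD}
\tilde D_\alpha:=\frac{1}{\alpha-1}\ln\sqrt{\tr(\rho^\alpha\sigma^{1-\alpha})\,\tr(\sigma^\alpha\rho^{1-\alpha})}.
\end{equation}
At $\alpha=1$ this means $\frac12[D(\rho\|\sigma)+D(\sigma\|\rho)]$, where $D$ is the quantum relative entropy. As usual, $\ln0=-\infty$, powers are taken on the support, and $\tilde D_\alpha=\infty$ if $\alpha\ge1$ and the two supports differ.

Salazar \cite{Salazar2024} related $\tilde D_\alpha$ to the statistics of a Hermitian operator $\hat\theta$. Write $\langle\hat\theta\rangle_\rho$ and $\langle\langle\hat\theta\rangle\rangle_\rho$ for its mean and variance in $\rho$, let $\Delta:=\langle\hat\theta\rangle_\rho-\langle\hat\theta\rangle_\sigma$, and set
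\begin{equation}
\label{defs}
s:=\Big[\frac{\Delta^2/2}{\langle\langle\hat\theta\rangle\rangle_\rho+\langle\langle\hat\theta\rangle\rangle_\sigma+\Delta^2/2}\Big]^{1/2},
\end{equation}
with $s:=0$ if $\Delta=0$. The relation reads $\tilde D_\alpha\ge B(\alpha,s)$, where
\begin{equation}
\label{defB}
B(\alpha,\tanh u):=\frac1{\alpha-1}\ln\frac{\cosh[(2\alpha-1)u]}{\cosh u},\qquad u\ge0,
\end{equation}
is extended by its limits $B(1,x)=2x\atanh x$ and $B(\alpha,1)=\infty$.

The proof in \cite{Salazar2024} passes to the Nussbaum-Szkoła distributions \cite{NS} and represents $\hat\theta$ by a complex random variable, as in \cite{Salazar2023}. It compares classical and quantum variances, bounds the triangular discrimination by a complex version of an inequality of \cite{Falasco}, and bounds the Rényi divergence by the triangular discrimination, following \cite{Nishiyama2022}. For $\alpha>1$ the last step has a gap, which we describe in the Discussion. A later approach \cite{Salazar2025} uses an integral representation to obtain optimal bounds for Petz $f$-divergences. It requires $f$ to be operator convex, which excludes $\alpha>2$.

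We give a shorter proof that covers all orders. It consists of placing Holevo's fidelity between the two sides of the relation.

{\bf \emph{Theorem:}} {\it For any finite-dimensional density matrices $\rho,\sigma$, any Hermitian operator $\hat\theta$ and any $\alpha>0$,}
\begin{equation}
\label{main}
\tilde D_\alpha\ \ge\ B\big(\alpha,\sqrt{1-F_H}\big)\ \ge\ B(\alpha,s).
\end{equation}

The outer inequality is the main theorem of \cite{Salazar2024}. We first outline the two steps and check that they are sharp, then turn to consequences and to the earlier proof. The Appendix contains the complete argument, which uses none of the results cited above.

{\bf \emph{Formalism:}} The second inequality in (\ref{main}) amounts to
\begin{equation}
\label{step1}
s^2\le1-F_H,
\end{equation}
which does not involve $\alpha$. The operators $\sqrt\rho$ and $\sqrt\sigma$ are Hilbert-Schmidt unit vectors with overlap $A$, so the part of either one orthogonal to the other has length $\sqrt{1-A^2}$. The difference $\Delta$ can be expressed through these two parts, and Cauchy-Schwarz then gives (\ref{step1}). This step is known. It is a form of Fleming's inequality between overlaps, means and variances \cite{Fleming}, and its sharp classical and quantum versions appear in \cite{Nishiyama2020} and \cite[Eq.~(29)]{Salazar2025}.

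The first inequality in (\ref{main}) does not involve $\hat\theta$. Put $k=|2\alpha-1|$ and $A=1/\cosh t$. Expanding in the eigenbases of the two states, as in \cite{NS}, gives a real random variable $X$ for which the inequality becomes a comparison of
\begin{equation}
\label{defG}
G:=\sqrt{\E e^{kX}\,\E e^{-kX}}
\end{equation}
with $\cosh kt$. When the supports agree, $\E e^{X}=\E e^{-X}=\cosh t$. Now $\cosh ku$ is a concave function of $\cosh u$ for $\alpha<1$ and a convex one for $\alpha>1$, so Jensen's inequality makes the comparison. For $\alpha>1$ we first translate $X$ so that the two factors in (\ref{defG}) are equal. The idea of reaching a symmetric two-level bound through Jensen's inequality is taken from \cite{Nishiyama2022,Salazar2024}. What changes here is the use of the fidelity in place of the triangular discrimination, and the translation of $X$.

Both steps are sharp for the two-level example of \cite{Salazar2024},
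\begin{equation}
\rho=\frac{e^{t\hat\theta}}{2\cosh t},\quad \sigma=\frac{e^{-t\hat\theta}}{2\cosh t},\quad \hat\theta=\mathrm{diag}(1,-1),
\end{equation}
with $t\ge0$. Here $s=T=\sqrt{1-F_H}=\tanh t$ and $\tilde D_\alpha=B(\alpha,\tanh t)$ for every $\alpha>0$.

{\bf \emph{Discussion -}} For $\Delta\ne0$, inverting $B(\alpha,\cdot)$ in (\ref{main}) gives
\begin{equation}
\label{TUR}
\frac{\langle\langle\hat\theta\rangle\rangle_\rho+\langle\langle\hat\theta\rangle\rangle_\sigma}{\Delta^2/2}
\ge\frac{F_H}{1-F_H}
\ge\frac1{[B^{-1}(\alpha,\tilde D_\alpha)]^2}-1 .
\end{equation}
The middle term is the bound of order $1/2$. For each pair of states it is therefore at least as strong as the bound of any other order, including the relative entropy uncertainty relation ($\alpha=1$) of \cite{Salazar2023}. The generalized Holevo inequality $\tilde D_\alpha\ge B(\alpha,T)$ of \cite{Salazar2024} also follows from the same two steps (Corollary 1).

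The parameter $s$ can be improved with no further work. Let $a$ and $b$ be the standard deviations of $\hat\theta$ in $\rho$ and $\sigma$, and apply (\ref{CS}) below to $\hat\theta-m$ with $m$ real. The bracket in (\ref{CS}) is then the length of a broken line from $(\langle\hat\theta\rangle_\rho,a)$ to $(\langle\hat\theta\rangle_\sigma,-b)$ through $(m,0)$. Its minimum over $m$ is $\sqrt{(a+b)^2+\Delta^2}$. Hence, for $\Delta\neq0$, (\ref{main}) remains true with $s$ replaced by
\begin{equation}
s_*:=\frac{|\Delta|}{\sqrt{(a+b)^2+\Delta^2}}\ge s .
\end{equation}
At $\alpha=1/2$ this is the sharp bound of \cite{Nishiyama2020,Salazar2025}.

Finally, we explain the gap, referring to the arXiv text of \cite{Salazar2024}. For distributions $P,Q$, let $Z_+=\sum P^\alpha Q^{1-\alpha}$ and $Z_-=\sum Q^\alpha P^{1-\alpha}$. The proof of Lemma 1 there ends by identifying $\tilde D_\alpha(P,Q)$ with the Rényi divergence between the doubled distributions $\frac12(P,Q)$ and $\frac12(Q,P)$. These quantities are, respectively,
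\begin{equation}
\frac{\ln\sqrt{Z_+Z_-}}{\alpha-1}\quad\text{and}\quad\frac{\ln[(Z_++Z_-)/2]}{\alpha-1},
\end{equation}
and they differ in general. For example, $P=(\frac12,\frac12)$, $Q=(\frac14,\frac34)$ and $\alpha=2$ give $Z_+=\frac43$ and $Z_-=\frac54$. The result quoted from \cite{Nishiyama2022} likewise concerns the arithmetic mean of $Z_\pm$. For $\alpha<1$ the arithmetic-geometric mean inequality repairs the step, but for $\alpha>1$ it points the wrong way. Our translation of $X$ removes this difficulty, because it makes the two means equal.

{\bf \emph{Conclusions -}} In finite dimension and for all $\alpha>0$, the symmetric Petz-Rényi uncertainty relation follows from one Cauchy-Schwarz estimate and one Jensen estimate, which meet at Holevo's fidelity. The proof needs no classical representation of the observable, triangular discrimination, doubled sample space or integral representation.

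{\bf \emph{Appendix-}} We begin with two calculus facts, then prove the two steps and combine them. Throughout, $\alpha>0$.

{\bf \emph{Definition 1.}} Let $k:=|2\alpha-1|$, and define $f$ on $[1,\infty)$ by $f(\cosh u):=\cosh ku$ for real $u$. Note that $k-1$ has the sign of $\alpha-1$.

{\bf \emph{Lemma 1.}} The function $f$ is nondecreasing. It is concave if $\alpha<1$ and convex if $\alpha>1$. The function $B(\alpha,\cdot)$ is increasing on $[0,1]$.

{\it Proof.} If $k=0$, then $f$ is constant. Otherwise, for $u>0$, we have $f'(\cosh u)=k\sinh(ku)/\sinh u>0$. The logarithmic derivative of this expression in $u$ is $k\coth ku-\coth u$. It has the sign of $k-1$, because $v\coth v$ increases for $v>0$. Similarly, for $\alpha\ne1$ and $u>0$,
\begin{equation}
\frac{d}{du}B(\alpha,\tanh u)=\frac{k\tanh ku-\tanh u}{\alpha-1}>0,
\end{equation}
because $v\tanh v$ increases for $v\ge0$. The function $B(1,x)=2x\atanh x$ is also increasing. $\blacksquare$

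{\bf \emph{Lemma 2.}} For any Hermitian $\hat\theta$,
\begin{equation}
\label{CS}
|\Delta|\le\sqrt{1-F_H}\,\Big[\langle\hat\theta^2\rangle_\rho^{1/2}+\langle\hat\theta^2\rangle_\sigma^{1/2}\Big],
\end{equation}
and consequently $s^2\le1-F_H$.

{\it Proof.} Let $R=\sqrt\rho$, $S=\sqrt\sigma$ and $(Y,Z):=\tr(Y^\dagger Z)$. Since $(S,\hat\theta R)$ and $(R,\hat\theta S)$ are complex conjugates,
\begin{equation}
\Delta=\mathrm{Re}\big[(R-AS,\hat\theta R)-(S-AR,\hat\theta S)\big].
\end{equation}
Both $R-AS$ and $S-AR$ have squared norm $1-A^2$, so Cauchy-Schwarz gives (\ref{CS}). Adding a constant to $\hat\theta$ leaves $s$ unchanged, so we may assume $\langle\hat\theta\rangle_\rho=-\langle\hat\theta\rangle_\sigma=\Delta/2$. The denominator in (\ref{defs}) is then $N:=\langle\hat\theta^2\rangle_\rho+\langle\hat\theta^2\rangle_\sigma$, and (\ref{CS}) gives $\Delta^2\le2N(1-F_H)$. $\blacksquare$

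{\bf \emph{Lemma 3.}} $\tilde D_\alpha\ge B(\alpha,\sqrt{1-F_H})$.

{\it Proof.} The left side is infinite if $A=0$ (orthogonal supports), or if $\alpha\ge1$ and the supports differ. Exclude these cases. It suffices to treat $\alpha\ne1$, since for equal supports both sides are continuous at $\alpha=1$. Write $A=1/\cosh t$ with $t\ge0$. Then $\sqrt{1-F_H}=\tanh t$, and the right side is $\ln(A\cosh kt)/(\alpha-1)$.

Let $\rho=\sum_ip_i|p_i\rangle\langle p_i|$ and $\sigma=\sum_jq_j|q_j\rangle\langle q_j|$ be spectral decompositions with the zero eigenvalues omitted. Let $X$ take the value $\frac12\ln(p_i/q_j)$ with probability $\sqrt{p_iq_j}\,|\langle p_i|q_j\rangle|^2/A$. For every real $\beta$,
\begin{equation}
A\,\E e^{(2\beta-1)X}=\sum_{ij}p_i^\beta q_j^{1-\beta}|\langle p_i|q_j\rangle|^2 .
\end{equation}
The choices $\beta=\alpha$ and $\beta=1-\alpha$ give $\tilde D_\alpha=\ln(AG)/(\alpha-1)$, with $G$ as in (\ref{defG}). The choices $\beta=1$ and $\beta=0$ give $\E e^{\pm X}\le1/A=\cosh t$, with equality if the supports agree. It remains to compare $G$ with $\cosh kt$.

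If $\alpha<1$, the arithmetic-geometric mean inequality, Jensen's inequality and Lemma 1 give
\begin{equation}
G\le\E\cosh kX=\E f(\cosh X)\le f(\cosh t)=\cosh kt .
\end{equation}
If $\alpha>1$, take $c=\frac1{2k}\ln(\E e^{kX}/\E e^{-kX})$, so that $\E e^{\pm k(X-c)}=G$. The supports agree, so $\E\cosh(X-c)=\cosh c\cosh t$. Jensen's inequality and Lemma 1 now give
\begin{equation}
G=\E f(\cosh(X-c))\ge f(\cosh c\cosh t)\ge\cosh kt .
\end{equation}
In either case, $\ln(AG)/(\alpha-1)\ge\ln(A\cosh kt)/(\alpha-1)$. $\blacksquare$

{\it Proof of the Theorem.} The first inequality in (\ref{main}) is Lemma 3. The second follows from Lemma 2, since $B(\alpha,\cdot)$ is increasing. $\blacksquare$

{\bf \emph{Corollary 1.}} For finite-dimensional density matrices and all $\alpha>0$, we have $\tilde D_\alpha\ge B(\alpha,T)$.

{\it Proof.} As in \cite{Salazar2024}, take $\hat\theta=\sign(\rho-\sigma)$. Then $\Delta=2T$ and $\hat\theta^2\le I$, so (\ref{CS}) gives Holevo's inequality $T\le\sqrt{1-F_H}$. Now apply Lemma 3 and the monotonicity of $B(\alpha,\cdot)$. $\blacksquare$

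\end{document}
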